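\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\eff}{eff}

\title{How much of the $k$-means value\\can a sketched semidefinite program certify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solving the Peng--Wei semidefinite relaxation on random sketches of a dataset gives a lower bound on its $k$-means value. This bound is known to be nearly sharp for balanced mixtures of $k$ standard Gaussians in dimension $d\gg k$. We show that it is nearly sharp for all such mixtures if and only if $d\gg\log k$. Past this threshold, as long as $\log k\ll d^2$, a sketch of size polynomial in $k$ still certifies a fraction approaching $e/\pi\approx0.865$ of the $k$-means value, with no assumption on the means. The constant $e/\pi$ is optimal. It also governs arbitrary densities: as $k\to\infty$, the certified fraction converges to a number that depends only on $d$, and this number tends to $e/\pi$. Finally, we answer a question of Clum, Mixon, Villar and Xie by showing that sketching can increase the value of the relaxation in expectation.
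\end{abstract}

\section{Introduction}

A heuristic for $k$-means clustering returns a partition, but it does not say how far that partition is from optimal.
To find out, one needs a lower bound on the optimal value.
A standard source of such bounds is the semidefinite program (SDP) of Peng and Wei~\cite{PengW:07}.
This program is too large to solve on most datasets, and so Clum, Mixon, Villar and Xie~\cite{ClumMVX:22}, following~\cite{MixonV:17}, solve it on a random subsample, or \textit{sketch}.
The expected SDP value of the sketch never exceeds the $k$-means value of the full dataset, and independent sketches therefore give a high-confidence lower bound.

This bound is valid for every dataset, and the main question is how large it is.
For data drawn from a mixture of $k$ standard Gaussians in $\R^d$, it was shown in~\cite{ClumMVX:22} that the bound captures a fraction $\frac{d-3k-2}{d+1}$ of the $k$-means value, wherever the means are.
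That guarantee is vacuous once $k\geq d/3$, which is the case in most of the experiments in~\cite{ClumMVX:22}.

We determine what happens when there are many clusters.
The relaxation remains nearly sharp until $k$ is exponential in $d$, and then it loses a constant factor.
The worst-case factor is exactly $e/\pi$.
The reason is that a feasible point of the SDP, averaged over translations, is a nonnegative function with a nonnegative Fourier transform.
With one center per unit volume in high dimension, an optimal clustering pays $\frac{1}{2\pi e}$ per coordinate, while the best such function pays $\frac{1}{2\pi^2}$.

\subsection{Summary of contributions}

\begin{itemize}
\item
A sharp guarantee for the sketched SDP on Gaussian mixtures with arbitrary means.
The worst-case certified fraction tends to $1$ exactly when $\log k=o(d)$.
It is at least $e/\pi-o(1)$ whenever $\log k=o(d^2)$, and no choice of sketch size improves this constant.
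(See Section~\ref{sec.gmm}.)

\item
A semidefinite counterpart of Zador's quantization theorem.
For every density with a finite moment of order greater than $2$, sketches of size $s\gg k$ certify a fraction that converges as $k\to\infty$.
The limit does not depend on the density, it is less than $1$ in every dimension, and it tends to $e/\pi$ with the dimension.
(See Section~\ref{sec.density}.)

\item
A six-point counterexample to the inequality $\E\SDP(Y,k)\leq\SDP(X,k)$ for a sketch $Y$ of $X$, which was posed as an open problem in~\cite{ClumMVX:22}, together with an approximate version that holds for all data.
(See Section~\ref{sec.sketch}.)
\end{itemize}

\subsection{Related work}

Most analyses of the Peng--Wei SDP concern separated clusters.
Conditions for tightness appear in~\cite{AwasthiBCKVW:15,IguchiMPV:17,LiLLSW:20,ChenY:21}, partial recovery is treated in~\cite{MixonVW:17,FeiC:18}, and recovery from a sketch in~\cite{ZhuangCY:22,ClumMVX:22}.
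The results closest to ours are Theorems~4(b) and~5(b) in~\cite{ClumMVX:22}, which need no separation but require $d\gg k$.
For arbitrary data, there is a $(3+\ln2+\epsilon)$-approximation algorithm by dual fitting~\cite{AnandEtAl:26}; it does not use this relaxation.
The effect of subsampling on relaxations of constraint satisfaction problems was studied in~\cite{BarakHHS:11}.

The $k$-means value of a density is the subject of quantization theory.
We use Shannon's lower bound and random coding argument~\cite{Shannon:59}, as well as Zador's theorem~\cite{Zador:82,GrafL:00}, whose proof is the model for Section~\ref{sec.proof density}.

Our Fourier-analytic problem is a relative of the Cohn--Elkies linear program for sphere packing~\cite{CohnE:03} and of Laue's uncertainty problem for positive definite densities~\cite{DreierEGR:01}.
The critical radius $\sqrt{d}/\pi$ was conjectured for the Cohn--Elkies program in~\cite{AfkhamiCHLT:20} and established in~\cite{OpenAI:26}.
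Two ideas in Section~\ref{sec.proof fourier} come from~\cite{OpenAI:26}.
One is to apply the maximum principle to a Mellin transform in a strip, and Theorem~\ref{thm.fourier}(a) is a form of the mass estimate obtained there.
The other is to perturb the Mellin transform of a Gaussian by an even exponential factor, with essentially the weight that we use.
Our application also requires that the function and its Fourier transform both be nonnegative everywhere.
We give complete proofs and do not invoke any result of~\cite{OpenAI:26}.

\subsection{Roadmap}

Section~\ref{sec.prelim} extends the relaxation to probability measures and collects basic tools.
Sections~\ref{sec.gmm}, \ref{sec.density} and~\ref{sec.sketch} present the three contributions above, and Section~\ref{sec.discussion} lists what remains open.
The longer proofs are in Sections~\ref{sec.proof fourier}, \ref{sec.proof gmm} and~\ref{sec.proof density}.

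\section{Preliminaries and notation}
\label{sec.prelim}

All probability measures on $\R^d$ are assumed to have finite second moment, and $|A|$ denotes volume or cardinality according to context.
The $k$-means value of $\mu$ is
\[
\IP(\mu,k):=\min_{S\subseteq\R^d,\ |S|\leq k}\int\dist(x,S)^2\,d\mu(x).
\]
We identify a tuple $X=\{x_i\}_{i\in[n]}$ with its empirical measure.
Its Peng--Wei relaxation is
\[
\text{minimize}\quad\frac{1}{2n}\sum_{i,j\in[n]}Z_{ij}\|x_i-x_j\|^2
\quad\text{subject to}\quad Z1=1,~\tr Z=k,~Z\geq0,~Z\succeq0.
\]

To extend this to measures, define a \textit{kernel} on a probability space $(\Omega,\P)$ to be an almost everywhere nonnegative function of the form $K(\omega,\omega')=\langle v(\omega),v(\omega')\rangle$, where $v$ is a square-integrable map into a separable real Hilbert space.
We call $K$ \textit{stochastic} if almost every row integral $\int K(\omega,\omega')\,d\P(\omega')$ equals $1$.
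For a random vector $x$ on $\Omega$, put
\[
\tr K:=\E\|v\|^2,
\qquad
\cost(K,x):=\frac12\iint\|x(\omega)-x(\omega')\|^2K(\omega,\omega')\,d\P(\omega)\,d\P(\omega').
\]
For real $k\geq1$, let $\SDP(\mu,k)$ be the infimal cost of the identity map over stochastic kernels on $(\R^d,\mu)$ with trace at most $k$.
Such a kernel is the density with respect to $\mu\otimes\mu$ of a random pair $(x,x')$ with both marginals $\mu$, and its cost is $\frac12\E\|x-x'\|^2$.

\begin{lemma}
\label{lem.basic}
Let $x$ and $\tilde x$ be random vectors on $\Omega$ with distributions $\mu$ and $\tilde\mu$.
\begin{itemize}
\item[(a)]
If $K$ is a stochastic kernel on $\Omega$, then $\SDP(\mu,\tr K)\leq\cost(K,x)$.
\item[(b)]
$|\SDP(\mu,k)^{1/2}-\SDP(\tilde\mu,k)^{1/2}|\leq(\E\|x-\tilde x\|^2)^{1/2}$.
\item[(c)]
If $K$ is a kernel on $\Omega$ with row integrals $1-h\leq1$, and $S\subseteq\R^d$ is finite and nonempty, then
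\[
\SDP(\mu,\tr K+|S|)\leq\cost(K,x)+\E\big[h\cdot\dist(x,S)^2\big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), replace $v$ by $\E[v\,|\,x]$.
This preserves nonnegativity, row integrals and cost, and it does not increase the trace.
For (b), pull a stochastic kernel for $\mu$ or $\tilde\mu$ back to $\Omega$.
Then $\cost(K,\cdot)^{1/2}$ is a seminorm, and $\cost(K,u)=\E\|u\|^2-\|\E[u\otimes v]\|^2\leq\E\|u\|^2$, so the claim follows from (a).
For (c), let $h_c$ be $h$ times the indicator that $x$ lies in the Voronoi cell of $c\in S$.
For each $c$ with $\E h_c>0$, add the kernel $h_c(\omega)h_c(\omega')/\E h_c$, which has trace at most $1$ and cost at most $\E[h_c\|x-c\|^2]$.
The sum is stochastic, so (a) applies.
\end{proof}

For a tuple of $n\geq k$ points, $\SDP(X,k)$ equals the Peng--Wei value.
Indeed, take $K=nZ$ on $\Omega=[n]$, apply (a), and note that mixing $Z$ with the identity raises the trace without raising the cost.
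Taking $K=0$ in (c) gives $\SDP\leq\IP$.

A \textit{sketch} of $\mu$ of size $s$ is a tuple $Y$ of $s$ independent draws from $\mu$.
Evaluating the optimal centers of $\mu$ on $Y$ gives the inequality behind the method (Lemma~3 in~\cite{ClumMVX:22}):
\begin{equation}
\label{eq.sketch}
\E\SDP(Y,k)\leq\E\IP(Y,k)\leq\IP(\mu,k).
\end{equation}

We write $\hat f(\xi):=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$.
Let $\mathcal{F}_d$ be the set of continuous integrable functions on $\R^d$ with $f\geq0$ and $\hat f\geq0$.
These satisfy $f\leq f(0)=\int\hat f$.
Define
\[
c_d:=\inf\Big\{\frac12\int\|x\|^2f(x)\,dx:f\in\mathcal{F}_d,~f(0)=\int f=1\Big\}.
\]
Then $c_d>0$ since $f\leq1$, and by rescaling, every nonzero $f\in\mathcal{F}_d$ satisfies
\begin{equation}
\label{eq.scaling}
\frac12\int\|x\|^2f(x)\,dx\geq c_d\Big(\int f\Big)^{1+2/d}f(0)^{-2/d}.
\end{equation}
We also put $f_t(x):=t^{-d}f(x/t)$.
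The following lemma connects $\mathcal{F}_d$ to the SDP.

\begin{lemma}
\label{lem.average}
Suppose $\mu$ has density $p$, and let $(x,x')$ be the pair defined by a stochastic kernel $K$.
If $\int_Ap(y)K(y,y)\,d\mu(y)$ is finite, then on the event $\{x,x'\in A\}$, the vector $x'-x$ has a sub-probability density $f_A\in\mathcal{F}_d$, and $f_A(0)$ equals this integral.
\end{lemma}

\begin{proof}
The map $V:=1_Apv$ is square integrable for Lebesgue measure, and the density is its autocorrelation $f_A(u)=\int\langle V(y),V(y+u)\rangle\,dy$.
An autocorrelation is continuous and positive definite, and so $\hat f_A\geq0$.
\end{proof}

\begin{proposition}[Shannon~\cite{Shannon:59}; Zador~\cite{Zador:82}, see Sections~6, 8 and~9 in~\cite{GrafL:00}]\
\label{prop.quant}
\begin{itemize}
\item[(a)]
If $\mu$ has differential entropy $h(\mu)$, then $\IP(\mu,k)\geq\frac{d}{2\pi e}e^{2h(\mu)/d}k^{-2/d}$.
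\item[(b)]
If $\mu$ has density $p$ and a finite moment of some order greater than $2$, then $\|p\|_{d/(d+2)}:=(\int p^{d/(d+2)})^{1+2/d}$ is finite, and $k^{2/d}\IP(\mu,k)\to Q_d\|p\|_{d/(d+2)}$ as $k\to\infty$.
The constant $Q_d$ satisfies $Q_d/d\to\frac{1}{2\pi e}$ and $Q_d\geq\frac{d}{d+2}R_d^2$, where $R_d$ is the radius of the ball of unit volume.
\end{itemize}
\end{proposition}

\section{Lower bounds for Gaussian mixtures}
\label{sec.gmm}

Let $\mathcal{G}(d,k)$ be the set of mixtures $\frac1k\sum_{t\in[k]}\mathsf{N}(m_t,I_d)$ with arbitrary $m_1,\ldots,m_k\in\R^d$.
This is the model considered in~\cite{ClumMVX:22}.
The fraction of the $k$-means value that sketching certifies on all of these mixtures is
\[
\eff(d,k):=\sup_{s\in\mathbb{N}}\ \inf_{\mu\in\mathcal{G}(d,k)}\frac{\E\SDP(Y,k)}{\IP(\mu,k)},
\]
where $Y$ is a sketch of $\mu$ of size $s$.
The following is our main result.

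\begin{theorem}
\label{thm.gmm}
Let $d\to\infty$ with $k=k(d)\geq2$.
\begin{itemize}
\item[(a)]
$\eff(d,k)\to1$ if and only if $\log k=o(d)$.
\item[(b)]
If $\log k=o(d^2)$, then $\eff(d,k)\geq e/\pi-o(1)$.
Moreover, for each $\epsilon>0$ and all large $d$, the fraction $e/\pi-\epsilon$ is achieved by a sketch size $s\leq k^{C}$, where $C$ depends only on $\epsilon$.
\item[(c)]
If $\log k=o(d^2)$ and $k\geq d^d$, then $\eff(d,k)\to e/\pi$.
\end{itemize}
\end{theorem}

The lower bounds transfer to finite datasets.
If $X$ consists of $n\geq s$ independent draws from $\mu$, then $s$ points sampled from $X$ without replacement form a sketch of $\mu$, and $\E\IP(X,k)\leq\IP(\mu,k)$ by~\eqref{eq.sketch}.

\begin{proof}[Proof of Theorem~\ref{thm.gmm}(a)]
Using the means as centers gives $\IP(\mu,k)\leq d$.
For $i\neq j$, the variable $W_{ij}:=\frac12\|y_i-y_j\|^2$ is a mixture of noncentral chi-squared variables, and so $\E e^{-\theta W_{ij}}\leq(1+2\theta)^{-d/2}\leq e^{-\theta d+\theta^2d}$ for $\theta>0$.
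By Jensen's inequality, $\E\min_{i\neq j}W_{ij}\geq d-\theta d-\frac{2\log s}{\theta}$.
The off-diagonal entries of a feasible $Z$ sum to $s-k$, and so optimizing $\theta$ gives
\begin{equation}
\label{eq.easy}
\E\SDP(Y,k)\geq\Big(1-\frac ks\Big)\Big(d-\sqrt{8d\log s}\Big)
\qquad\text{for }s\geq k.
\end{equation}
If $\log k=o(d)$, then $s=kd$ shows that $\eff(d,k)\to1$.

Otherwise, $m:=\lfloor\min\{d/100,\log_{100}k\}\rfloor$ is $\Omega(d)$ along a subsequence.
On $\R^{100}$ with the standard Gaussian measure, the kernel
\[
\frac12\Big(1+10\Big\langle\frac{g}{\|g\|},\frac{g'}{\|g'\|}\Big\rangle\Big)^2
\]
is stochastic with trace $60.5$, and its pair satisfies $\E\langle g,g'\rangle=\frac{1}{10}(\E\|g\|)^2\geq9.9$.
The product of $m$ copies on disjoint blocks of coordinates is a stochastic kernel for $\mathsf{N}(0,I_d)$ with trace at most $61^m$ and cost at most $d-9.9m$.

Now divide the $k$ components into $N:=\lceil k/100^m\rceil$ groups of size at most $100^m$, and give each group a common mean.
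The group label has entropy at least $\log(k/100^m)$.
As the groups move apart, $h(\mu)$ tends to this entropy plus $\frac d2\log(2\pi e)$.
Since $d\cdot100^{-2m/d}\geq d-2m\log100$, Proposition~\ref{prop.quant}(a) gives $\IP(\mu,k)\geq d-9.3m$ once they are far enough apart.
Using the product kernel within each group, Lemma~\ref{lem.basic}(a) gives $\SDP(\mu,k_0)\leq d-9.9m$ for $k_0:=N\cdot61^m=o(k)$.
Also $\IP(\mu,k_0)\leq d$.
Theorem~\ref{thm.sketch}(b) below then gives $\E\SDP(Y,k)\leq d-9.9m+o(d)$ uniformly in $s$.
Hence $\eff(d,k)\leq1-0.6m/d+o(1)$.
\end{proof}

Part (b) rests on a semidefinite version of Shannon's lower bound, which holds for every density.
Given a density $p$, define
\[
D(x):=\min\Big\{1,\frac{(kp(x))^{-2/d}}{2\pi e}\Big\},
\qquad
\Theta(p):=\int D(x)p(x)\,dx.
\]
Up to the truncation at $1$, a ball of squared radius $d\cdot D(x)$ has volume roughly $1/(kp(x))$, which is the volume occupied by a cluster of mass $1/k$ at density $p(x)$.

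\begin{theorem}
\label{thm.shannon}
For each $\epsilon>0$, there is $c>0$ such that for all $d\geq1/c$, all $k$, and all $\mu$ on $\R^d$ with a density $p$,
\[
\SDP(\mu,k)\geq\Big(\frac e\pi-\epsilon\Big)\,d\,\Theta(p)-e^{-cd}.
\]
\end{theorem}

For Gaussian mixtures, random coding shows that $\IP(\mu,k)$ is at most about $d\,\Theta(p)$.
The constant $e/\pi$ and its optimality both come from the following uncertainty principle.

\begin{theorem}\
\label{thm.fourier}
\begin{itemize}
\item[(a)]
For each $q\in(0,1)$, there is $c>0$ such that for all $d\geq1/c$, every $f\in\mathcal{F}_d$ with $f(0)\leq1$ and $\int f\leq1$ has integral at most $e^{-cd}$ over $\{x:\|x\|^2\leq qd/\pi^2\}$.
\item[(b)]
There are radial functions $f=\hat f>0$ in $\mathcal{F}_d$ with $\int f=1$ and $\int\|x\|^2f(x)\,dx=(1+o(1))\,d/\pi^2$ as $d\to\infty$.
\end{itemize}
In particular, $c_d/d\to\frac{1}{2\pi^2}$.
\end{theorem}

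\section{Lower bounds for arbitrary densities}
\label{sec.density}

Next, we fix the distribution and let $k$ grow.
In this limit, the quality of the lower bound does not depend on the distribution.

\begin{theorem}
\label{thm.density}
Put $\rho_d:=c_d/Q_d$.
\begin{itemize}
\item[(a)]
Suppose $\mu$ has a density on $\R^d$ and a finite moment of some order greater than $2$.
Let $k\to\infty$, and let $Y$ be a sketch of size $s$ with $s/k\to\infty$.
Then
\[
\frac{\SDP(\mu,k)}{\IP(\mu,k)}\to\rho_d,
\qquad\text{and}\qquad
\frac{\SDP(Y,k)}{\IP(\mu,k)}\to\rho_d\quad\text{in probability.}
\]
\item[(b)]
$0<\rho_d<1$ for every $d$, and $\rho_d\to e/\pi$ as $d\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.density}(b)]
The limit follows from Theorem~\ref{thm.fourier} and Proposition~\ref{prop.quant}(b).
Put $a:=\frac{d+2}{d+4}$, and let $g$ be the probability density proportional to $(R^2-\|x\|^2)_+$, where the ball of radius $R$ has volume $2a$.
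Direct integration gives $\int g^2=1$ and $\int\|x\|^2g=\frac{d}{d+4}R^2$.
Thus $g*g$ is feasible for $c_d$, and $\rho_d\leq a(2a)^{2/d}$.
This is less than $1$, since the weighted arithmetic mean--geometric mean inequality gives $a^{d/(d+2)}(2a)^{2/(d+2)}<\frac{da+4a}{d+2}=1$.
\end{proof}

For example, $\rho_1\leq0.864$ and $\rho_2\leq8/9$.
Part (a) is proved in Section~\ref{sec.proof density}.

\section{Comparing the sketched and full relaxations}
\label{sec.sketch}

Section~6 of~\cite{ClumMVX:22} reports that the inequality $\E\SDP(Y,k)\leq\SDP(X,k)$ holds in experiments and leaves its proof open.
It is false, but a weaker version suffices to transfer upper bounds on the SDP to sketches of every size.

\begin{theorem}\
\label{thm.sketch}
\begin{itemize}
\item[(a)]
Let $X$ consist of three unit vectors in $\R^2$ that sum to zero, together with three copies of the origin.
Then $\SDP(X,2)=\frac14$, while a sketch of size $s\to\infty$ satisfies
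\[
\E\SDP(Y,2)\geq\frac14+\frac{1-o(1)}{8\sqrt{2\pi s}}.
\]
\item[(b)]
For every $\mu$, all $k,s\in\mathbb{N}$, and every $L\geq1$,
\[
\E\SDP(Y,Lk)\leq\SDP(\mu,k)+8L^{-1/3}\IP(\mu,k).
\]
\end{itemize}
\end{theorem}

Fixing a large $s$ and replicating $X$ many times gives a counterexample with $s\ll n$, for sampling with or without replacement.
By Lemma~\ref{lem.basic}(b), the points can then be perturbed to be distinct.

\begin{proof}[Proof of Theorem~\ref{thm.sketch}(a)]
Give the origin weight $w_0$ and the unit vectors weights $w_1,w_2,w_3$ with sum $\ell:=1-w_0$, all positive.
The joint distribution of a feasible pair is a nonnegative matrix $J\succeq0$ with $J1=w$ and $\sum_iJ_{ii}/w_i\leq2$.
Cauchy--Schwarz gives $J\succeq ww^\top$.
Let $a$ and $b$ be the sums of the diagonal and off-diagonal entries of $J$ with both indices in $\{1,2,3\}$.
Then
\[
\cost=\ell-a+\tfrac b2,
\qquad
J_{00}=w_0-\ell+a+b,
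\qquad
J_{00}\geq w_0^2,
\qquad
a+b\geq\ell^2.
\]
At $w^\star=(\frac12,\frac16,\frac16,\frac16)$, the trace constraint reads $8a+2b\leq2$, and so the cost is at least $\frac14+\frac{3b}{4}$.
The value $\frac14$ is attained by $J^\star:=\frac1{12}\sum_{i=1}^3(e_0+e_i)(e_0+e_i)^\top$.
This minimizer is unique: optimality forces $b=0$ and $J_{00}=\frac14$, so row $0$ of the positive semidefinite matrix $J-w^\star w^{\star\top}$ vanishes, and this determines $J$.

Now let $\delta:=\|w-w^\star\|\to0$.
By compactness and Lemma~\ref{lem.basic}(b), optimal matrices converge to $J^\star$.
For $i\geq1$, the numbers $1/w_i-3/\ell$ are $O(\delta)$ and have sum $O(\delta^2)$, and so the trace constraint gives
\[
\frac{J_{00}}{w_0}+\frac{3a}{\ell}\leq2+o(\delta).
\]
Combined with $J_{00}\geq w_0^2$ and $b\geq\ell^2-a$, this bounds the cost below by $\frac\ell2-o(\delta)$.
Combined with $b\geq0$, it bounds the cost below by $\frac{2w_0\ell}{1+2w_0}-o(\delta)$.
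Writing $w_0=\frac12+u$, we conclude that
\[
\SDP(w,2)\geq\tfrac14+\max\{-\tfrac u2,-\tfrac u4\}-o(\delta)=\tfrac14-\tfrac{3u}{8}+\tfrac{|u|}{8}-o(\delta).
\]
For a sketch, $\E u=0$, $\E|u|\sim(2\pi s)^{-1/2}$ and $\E\delta^2=O(1/s)$, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sketch}(b)]
If $L<13$, the claim follows from~\eqref{eq.sketch}.
Otherwise, put $\epsilon:=(13/L)^{1/3}\leq1$.
Let $K$ be a stochastic kernel for $\mu$ with trace at most $k$, and let $S^\star$ be an optimal set of $k$ centers.
The integral operator of $K$ has norm $1$, and hence so does $\E[v\otimes v]$.
It follows that $1\leq\int K(y,y')^2\,d\mu(y')\leq K(y,y)$ for almost every $y$.

Write $K_{ij}:=K(y_i,y_j)$, and call $i\in[s]$ \textit{regular} if $|\frac1s\sum_jK_{ij}-1|\leq\epsilon$.
Define a kernel $K^0$ on $[s]$ by $K^0_{ij}:=K_{ij}/(1+\epsilon)$ when $i$ and $j$ are regular, and $K^0_{ij}:=0$ otherwise.
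Its row integrals $1-h_i$ are at most $1$, and regular indices satisfy $h_i\leq2\epsilon+\frac1s\sum_{j\text{ irregular}}K_{ij}$.
Apply Lemma~\ref{lem.basic}(c) with $S$ consisting of $S^\star$ and the irregular points.
Letting $T$ be $\tr K^0+k$ plus the number of irregular indices, we obtain
\begin{equation}
\label{eq.restricted}
\SDP(Y,T)\leq\frac{1}{2s^2}\sum_{i,j}K_{ij}\|y_i-y_j\|^2+\frac{2\epsilon}{s}\sum_i\dist(y_i,S^\star)^2.
\end{equation}
The expectation of the right-hand side is at most the cost of $K$ plus $2\epsilon\IP(\mu,k)$.

Next, we bound $\E[T\,|\,y_1]$.
For $i\neq1$, put $a_i:=K_{ii}/s$ and $R_i:=\frac1s\sum_{j\neq1}K_{ij}$, which are independent of $y_1$.
Given $y_i$, the variable $R_i$ has mean within $a_i$ of $1$ and variance at most $a_i$.
Hence $\P\{|R_i-1|>\frac\epsilon2\,|\,y_i\}\leq\min\{1,4(a_i^2+a_i)/\epsilon^2\}\leq8a_i/\epsilon^2$.
Also, $\P\{K_{i1}/s>\frac\epsilon2\,|\,y_1\}\leq\frac{2}{s\epsilon}$.
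The index $1$ contributes at most $1$ to $T$, and so
\[
\E[T\,|\,y_1]\leq1+2k+\frac{8k}{\epsilon^2}+\frac2\epsilon\leq\frac{13k}{\epsilon^2}=\epsilon Lk.
\]
Thus $\P\{T>Lk\,|\,y_1\}\leq\epsilon$.
When $T\leq Lk$, we use~\eqref{eq.restricted}.
When $T>Lk$, we use $\SDP(Y,Lk)\leq\frac1s\sum_i\dist(y_i,S^\star)^2$, which by symmetry contributes at most $\epsilon\IP(\mu,k)$ to the expectation.
Finally, $3\epsilon\leq8L^{-1/3}$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We have identified $e/\pi$ as the fraction of the $k$-means value that the sketched Peng--Wei SDP certifies on smooth high-dimensional data with many clusters.
This constant is asymptotic, and it does not apply to worst-case data.
We have not determined $\rho_d$ in any fixed dimension, although $c_d$ is the value of a linear program over radial functions and could be estimated numerically.
When $\log k\sim Rd$ for a fixed $R>0$, Theorem~\ref{thm.gmm} places $\eff(d,k)$ between $e/\pi-o(1)$ and $1-\Omega(1)$, and the exact dependence on $R$ is open.
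We also do not know whether the hypothesis $\log k=o(d^2)$ can be dropped from Theorem~\ref{thm.gmm}(b); it serves only to absorb additive errors of size $e^{-\Omega(d)}$.
Finally, Theorem~\ref{thm.shannon} covers unbalanced and anisotropic mixtures, but our matching upper bound on the $k$-means value does not.

\section{Proof of Theorem~\ref{thm.fourier}}
\label{sec.proof fourier}

Throughout this section, $\lambda:=d/2$.

\begin{proof}[Proof of Theorem~\ref{thm.fourier}(a)]
Both $f$ and $\hat f$ are bounded and nonnegative with integral at most $1$.
Define
\[
A_f(z):=\int f(x)(\pi\|x\|^2)^{-z}\,dx,
\qquad0\leq\operatorname{Re}z<\lambda,
\]
and similarly $A_{\hat f}$.
Multiply the identity $\int fe^{-\pi a\|x\|^2}=a^{-\lambda}\int\hat fe^{-\pi\|\xi\|^2/a}$ by $a^{z-1}$ and integrate over $a>0$ to get
\[
\frac{A_f(z)}{\Gamma(\lambda-z)}=\frac{A_{\hat f}(\lambda-z)}{\Gamma(z)},
\qquad0<\operatorname{Re}z<\lambda.
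\]
Fix an even $n\geq2$, and put
\[
B(z):=A_f(z)\prod_{j=1}^n\bigg(\frac{\Gamma(j\lambda-z)}{\Gamma(j\lambda+z)}\bigg)^{(-1)^j}.
\]
By the preceding identity, $B$ is holomorphic in the strip, extends continuously to its closure, and grows at most like $e^{O(|z|)}$ there.
On the imaginary axis, $|B|\leq1$.
At $z=\lambda+it$, write $\gamma_j:=|\Gamma(j\lambda+it)|$.
Then
\[
|B(z)|\leq\frac{\gamma_2}{\gamma_1}\prod_{j=2}^n\Big(\frac{\gamma_{j-1}}{\gamma_{j+1}}\Big)^{(-1)^j}=\frac{\gamma_n}{\gamma_{n+1}}\leq\frac{\Gamma(n\lambda)}{\Gamma((n+1)\lambda)},
\]
where the last step follows from the beta integral.
The Phragm\'en--Lindel\"of form of the three-lines theorem gives $B(\theta\lambda)\leq(\Gamma(n\lambda)/\Gamma((n+1)\lambda))^\theta$ for $\theta\in(0,1)$.

We now apply Stirling's formula with $n$ and $\theta<\frac12$ fixed.
Since $n$ is even, the terms of order $\lambda\log\lambda$ in the logarithm of the product cancel, and we find that
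\[
\frac1\lambda\log A_f(\theta\lambda)\leq-\theta\log(\lambda W_n)+O_n(\theta^2)+o(1),
\qquad
W_n:=n\Big(\frac{1\cdot3\cdots(n-1)}{2\cdot4\cdots n}\Big)^2.
\]
The ball in the statement is $\{\pi\|x\|^2\leq\frac{2q}{\pi}\lambda\}$, and the integral of $f$ over it is at most
\[
\Big(\frac{2q\lambda}{\pi}\Big)^{\theta\lambda}A_f(\theta\lambda)\leq\exp\Big(\lambda\Big(\theta\log\frac{2q}{\pi W_n}+O_n(\theta^2)+o(1)\Big)\Big).
\]
Wallis's formula gives $W_n\to2/\pi$.
Choose $n$ with $W_n>2q/\pi$, and then choose $\theta$ small.
\end{proof}

For part (b), we construct a signed mixture of Gaussians and show that it is positive.
Fix $\epsilon\in(0,1)$; implied constants below may depend on $\epsilon$.
Put $b:=1+2\epsilon$ and
\[
w(a):=(1-\epsilon)\frac{e^{-(1+4\epsilon)a}}{a^2\cosh(a/2)},
\qquad
H(\zeta):=-\int_\epsilon^{1/\epsilon}\cosh\big(a(\zeta-\tfrac12)\big)w(a)\,da,
\]
\[
N(z):=e^{\lambda H(z/\lambda)},
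\qquad
M(z):=\Gamma(z)N(z).
\]
Note that $N(\lambda-z)=N(z)$.
We may write $\lambda H(z/\lambda)=\int e^{uz}d\nu(u)$ for a finite signed measure $\nu$ of compact support.
Then $N(z)=\int e^{uz}dm(u)$, where $m:=\sum_{j\geq0}\nu^{*j}/j!$, and $|m|$ has all exponential moments.
Define
\[
F(y):=\int\exp(-e^{-u}y)\,dm(u).
\]
For $z>0$, Fubini's theorem and Mellin inversion for $e^{-y}$ give
\begin{equation}
\label{eq.mellin}
\int_0^\infty F(y)y^{z-1}dy=M(z),
\qquad
F(y)=\frac{1}{2\pi}\int_\R M(z+it)y^{-z-it}dt.
\end{equation}
For $z=-\frac12$, the last expression equals $F(y)-N(0)$ instead.

\begin{lemma}
\label{lem.damping}
Put $\Lambda_z(t):=\int_0^{|t|}\arctan(r/z)\,dr$, and let $z$ and $t$ be real.
\begin{itemize}
\item[(a)]
If $-2\epsilon\lambda\leq z\leq b\lambda$, then $|N(z+it)|\leq N(z)e^{(1-\epsilon)\Lambda_{b\lambda}(t)}$.
\item[(b)]
If $1\leq z\leq b\lambda$, then $|M(z+it\sqrt z)|\leq M(z)e^{-\epsilon\Lambda_1(t)}$ and $\epsilon\leq z(\log M)''(z)\leq2$.
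\end{itemize}
\end{lemma}

\begin{proof}
Differentiating in $t$ shows that
\[
\Lambda_z(t)=\int_0^\infty(1-\cos tu)\frac{e^{-zu}}{u^2}\,du=\frac12\int_z^\infty\log\Big(1+\frac{t^2}{u^2}\Big)du.
\]
For $\sigma:=z/\lambda\in[-2\epsilon,b]$, we have $\cosh(a(\sigma-\frac12))\leq e^{2\epsilon a}\cosh(a/2)$, and so
\begin{equation}
\label{eq.weight}
\cosh\big(a(\sigma-\tfrac12)\big)w(a)\leq(1-\epsilon)e^{-ba}/a^2.
\end{equation}
Part (a) follows, since
\[
\log\frac{|N(z+it)|}{N(z)}=\lambda\int_\epsilon^{1/\epsilon}\Big(1-\cos\frac{at}{\lambda}\Big)\cosh\big(a(\sigma-\tfrac12)\big)w(a)\,da.
\]
Next, $|\Gamma(z+it)/\Gamma(z)|^{-2}=\prod_{j\geq0}(1+t^2/(z+j)^2)\geq e^{2\Lambda_z(t)}$.
Since $\Lambda_{b\lambda}\leq\Lambda_z$, this gives $|M(z+it)|\leq M(z)e^{-\epsilon\Lambda_z(t)}$.
Concavity of $\arctan$ gives $\Lambda_z(t\sqrt z)\geq\Lambda_1(t)$ for $z\geq1$.
Finally, $\frac1z\leq(\log\Gamma)''(z)\leq\frac2z$, while~\eqref{eq.weight} gives $0\leq-(\log N)''(z)\leq\frac{1-\epsilon}{b\lambda}\leq\frac{1-\epsilon}{z}$.
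\end{proof}

\begin{lemma}
\label{lem.positive}
Put $\beta:=(1+\epsilon)\lambda$.
If $\lambda$ is large, then $\int_0^yF(r)r^{\beta-1}dr>0$ for every $y>0$.
\end{lemma}

\begin{proof}
For $1\leq z\leq b\lambda$, put $y(z):=\exp((\log M)'(z))$ and $V:=z(\log M)''(z)\in[\epsilon,2]$.
By~\eqref{eq.mellin}, $F(y(z))$ is a positive multiple of
\[
\int_\R\frac{M(z+it\sqrt z)}{M(z)}\,y(z)^{-it\sqrt z}\,dt.
\]
The third derivative of $\log M$ is $O(z^{-2})$ on the vertical line through $z$.
Hence the integrand equals $\exp(-Vt^2/2+O(|t|^3/\sqrt z))$, and by Lemma~\ref{lem.damping}(b), it is dominated by the integrable function $e^{-\epsilon\Lambda_1(t)}$.
The integral is therefore $\sqrt{2\pi/V}+o(1)$ as $z\to\infty$, uniformly in $\lambda\geq z/b$.
Thus there is $z_0=z_0(\epsilon)$ such that $F(y(z))>0$ for $z_0\leq z\leq b\lambda$.
The number $y(z_0)$ has an upper bound $y_0$ independent of $\lambda$.
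By continuity of $y(\cdot)$, we have $F>0$ on $[y_0,y_1]$, where $y_1:=y(b\lambda)$.

For $y\leq y_0$, we use~\eqref{eq.mellin} on the line $\zeta=-\frac12+it$.
As $\lambda\to\infty$, we have $N(\zeta)/N(0)\to e^{\zeta H'(0)}$ pointwise.
Since $\Lambda_{b\lambda}(t)\leq\pi|t|/2$, Lemma~\ref{lem.damping}(a) and Stirling's formula give $|M(\zeta)|/N(0)=O(e^{-\epsilon\pi|t|/2})$.
Also $|y^{-\zeta}|\leq\sqrt{y_0}$.
By dominated convergence, $F(y)/N(0)\to\exp(-e^{-H'(0)}y)$ uniformly on $(0,y_0]$.
Hence $F>0$ on $(0,y_1]$ for large $\lambda$, which proves the claim for $y\leq y_1$.

Finally, \eqref{eq.mellin} and Lemma~\ref{lem.damping}(b) give $|F(y)|\leq O(\sqrt\lambda)M(b\lambda)y^{-b\lambda}$, and so
\[
\int_{y_1}^\infty|F(r)|r^{\beta-1}dr\leq O(\lambda^{-1/2})M(b\lambda)y_1^{\beta-b\lambda}\leq O(\lambda^{-1/2})M(\beta).
\]
The last step holds because $\log M$ is convex on $[\beta,b\lambda]$ and has slope $\log y_1$ at $b\lambda$.
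Since $\int_0^\infty F(r)r^{\beta-1}dr=M(\beta)>0$, the claim follows for $y\geq y_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.fourier}(b)]
Define
\[
g(x):=\int_0^\infty\!\!\int_0^\infty F\big(\pi\|x\|^2e^{u'-u}\big)\,e^{-\beta u-(\be\lambda)u'}\,du\,du'.
\]
Since $\int_0^\infty F(ye^{-u})e^{-\beta u}du=y^{-\beta}\int_0^yF(r)r^{\beta-1}dr$ and $F(0)=N(0)>0$, Lemma~\ref{lem.positive} gives $g>0$.
We may write $g(x)=\int\exp(-\pi e^{-u}\|x\|^2)\,d\tilde m(u)$, where
\[
\tilde N(z):=\int e^{uz}d\tilde m(u)=\frac{N(z)}{(\beta-z)(\beta-\lambda+z)}
\]
converges absolutely for $-\epsilon\lambda<\operatorname{Re}z<\beta$.
The Fourier transform of $\exp(-\pi e^{-u}\|x\|^2)$ is $e^{u\lambda}\exp(-\pi e^u\|\xi\|^2)$.
Thus $\hat g$ is the mixture whose mixing measure has Laplace transform $\tilde N(\lambda-z)=\tilde N(z)$, and so $\hat g=g$.
Integrating the Gaussians also gives
\[
\frac{\int\|x\|^2g}{\int g}=\frac{d}{2\pi}\cdot\frac{\tilde N(\lambda+1)}{\tilde N(\lambda)}=\frac{d}{2\pi}\big(e^{H'(1)}+o(1)\big).
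\]
As $\epsilon\to0$, Frullani's integral and Wallis's formula give
\[
-H'(1)\to\int_0^\infty e^{-a}\tanh(a/2)\,\frac{da}{a}=\sum_{j\geq1}(-1)^{j-1}\log\frac{j+1}{j}=\log\frac\pi2.
\]
Take $f:=g/\int g$, and let $\epsilon$ tend to zero sufficiently slowly with $d$.
\end{proof}

\section{Proof of Theorems~\ref{thm.shannon}, \ref{thm.gmm}(b) and~\ref{thm.gmm}(c)}
\label{sec.proof gmm}

Throughout this section, $\eta>0$ is small and fixed, $q:=1-\eta$, and $d$ is large.
The constants in $e^{-\Omega(d)}$ depend only on $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm.shannon}]
Let $K$ be a stochastic kernel with trace at most $k$, let $(x,x')$ be its pair, and put $\Delta:=\|x-x'\|^2/d$.
By Markov's inequality, the set $A:=\{y:K(y,y)\leq kq^{-d/2}\}$ satisfies $\mu(A)\geq1-q^{d/2}$.
Partition it into
\[
A_j:=A\cap\{q^{j+1}<D\leq q^j\}\quad(0\leq j<d),
\qquad
A_d:=A\cap\{D\leq q^d\},
\]
and put $r_j:=\frac e\pi q^{j+3}$ for $j<d$ and $r_d:=0$.

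We first treat pairs within one level $j<d$.
On $A_j$, we have $p(y)K(y,y)\leq a^{-d}$, where $a^2:=2\pi eq^{j+2}$.
By Lemma~\ref{lem.average}, Theorem~\ref{thm.fourier}(a) applies to $u\mapsto a^df_{A_j}(au)$.
Since $a^2q/\pi^2=2r_j$, it gives
\begin{equation}
\label{eq.same level}
\P\{x,x'\in A_j,~\Delta\leq2r_j\}\leq e^{-cd}.
\end{equation}

For pairs in different levels, we use positive semidefiniteness a second time.
For each $\theta>0$, the product of $K$ with a Gaussian kernel is a kernel, and so the matrix
\[
T_{ij}:=\E\big[1_{A_i}(x)1_{A_j}(x')e^{-\theta\Delta}\big]
\]
is positive semidefinite.
Given $(i,j)\neq(d,d)$, take $\theta:=cd/(2\max\{r_i,r_j\})$.
Then~\eqref{eq.same level} gives $T_{ii}\leq2e^{-2\theta r_i}$ and $T_{jj}\leq2e^{-2\theta r_j}$, where the bound for the index $d$ is trivial.
Hence $T_{ij}\leq2e^{-\theta(r_i+r_j)}$, and Markov's inequality gives
\[
\P\{x\in A_i,~x'\in A_j,~\Delta<q(r_i+r_j)\}\leq2e^{-\theta\eta(r_i+r_j)}\leq2e^{-c\eta d/2}.
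\]
On every $A_j$, we have $r_j\geq\frac e\pi q^3(D-q^d)$.
By a union bound,
\[
\Delta\geq\frac e\pi q^4\big(D(x)+D(x')-2q^d\big)
\]
with probability $1-e^{-\Omega(d)}$.
Since $D\leq1$, the cost $\frac d2\E\Delta$ is at least $\frac e\pi q^4d\,\Theta(p)-e^{-\Omega(d)}$.
\end{proof}

\begin{lemma}
\label{lem.coding}
If $\mu\in\mathcal{G}(d,k)$ has density $p$, then $\IP(\mu,k)\leq q^{-7}d\,\Theta(p)+e^{-\Omega(d)}$.
\end{lemma}

\begin{proof}
For $j\in[d]$, put $\tau_j:=q^j$ and $\nu_j:=\frac1k\sum_t\mathsf{N}(m_t,(1-\tau_j)I_d)$.
We may realize $x\sim\mu$ as $z+\sqrt{\tau_j}g$ with independent $z\sim\nu_j$ and $g\sim\mathsf{N}(0,I_d)$.
The event $\{|\|g\|^2-d|\leq\eta d/2\}$ fails with probability $e^{-\Omega(d)}$.
Hence, outside a set of $\mu$-measure $e^{-\Omega(d)}$, its conditional probability given $x$ is at least $\frac12$ for every $j$.
For such $x$, bounding the density of $\sqrt{\tau_j}g$ on this event gives
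\begin{equation}
\label{eq.ball}
\tfrac12p(x)\leq(2\pi e\tau_j)^{-d/2}e^{\eta d/4}\cdot\nu_j\{z:\|z-x\|^2\leq\tau_jd/q\}.
\end{equation}

Let $S$ be a Poisson process with intensity $kq^{d/4}\sum_{j\in[d]}\nu_j$, and put $r:=\dist(\cdot,S)$.
Suppose $x$ satisfies~\eqref{eq.ball} and $D(x)\leq q^3$, and take the largest $j\in[d]$ with $D(x)\leq q^2\tau_j$.
Then $kp(x)\geq(2\pi e\tau_j)^{-d/2}q^{-d}$, and so the ball in~\eqref{eq.ball} has intensity at least $\frac12e^{\eta d/2}$.
Also, $\tau_j\leq q^{-3}D(x)+q^d$.
Thus, with probability $1-e^{-\Omega(d)}$,
\[
\min\{d,r(x)^2\}\leq q^{-4}dD(x)+e^{-\Omega(d)}.
\]
This bound is trivial when $D(x)>q^3$.
By Markov's inequality, $|S|\leq\eta k$ with probability at least $q$.
We may therefore fix $S$ such that $|S|\leq\eta k$ and
\[
B:=\int\min\{d,r^2\}\,d\mu\leq q^{-5}d\,\Theta(p)+e^{-\Omega(d)}.
\]

It remains to remove the truncation.
Let $B_t$ be the integral of $\min\{d,r^2\}$ against component $t$, and call $t$ \textit{served} if $B_t\leq qd$.
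If fewer than $\eta k$ components are served, then $\IP(\mu,k)\leq d\leq q^{-2}B$.
Otherwise, add the means of the unserved components to $S$, for a total of at most $k$ centers.
An unserved component now costs at most $d\leq B_t/q$.
A served component gives the set $\{r^2\leq(1-\eta/2)d\}$ probability at least $\eta/2$.
Since $r$ is $1$-Lipschitz, Gaussian concentration shows that $(r^2-d)_+$ has integral $e^{-\Omega(d)}$ against this component, which therefore costs at most $B_t+e^{-\Omega(d)}$.
Averaging over $t$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.gmm}(b)]
If $\log k\leq d/1000$, take $s=100k\leq k^8$.
Then~\eqref{eq.easy} gives $\E\SDP(Y,k)\geq0.9d\geq0.9\IP(\mu,k)$.
We may therefore assume $\log k>d/1000$.

Since $p\leq(2\pi)^{-d/2}$, we have $\Theta(p)\geq e^{-1}k^{-2/d}=e^{-o(d)}$.
Put $\sigma^2:=\eta^2k^{-2/d}\leq e\eta^2\Theta(p)$, and let $\phi$ be the density of $\mathsf{N}(0,\sigma^2I_d)$.
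Consider the smoothed sketch $\tilde\mu$ with density $\tilde p:=\frac1s\sum_i\phi(\cdot-y_i)$.
At each point, $\tilde p$ has mean $p*\phi$ and variance at most $\frac1s(2\pi\sigma^2)^{-d/2}\,p*\phi$.
Subadditivity of the square root gives $(\int\sqrt{p*\phi})^2\leq k(16\pi)^{d/2}$, and so
\[
\big(\E\|\tilde p-p*\phi\|_1\big)^2\leq\frac{k^2}{s}\Big(\frac{8}{\eta^2}\Big)^{d/2}.
\]
Since $d<1000\log k$, this is at most $(\eta\Theta(p))^2$ for $s=k^C$, with $C$ depending only on $\eta$.

Next, $\Theta(p)=\int\Psi(p(x))\,dx$, where $\Psi(u):=\min\{u,\frac{k^{-2/d}}{2\pi e}u^{1-2/d}\}$ is concave and $1$-Lipschitz.
By Jensen's inequality, $\Theta(p*\phi)\geq\Theta(p)$, and so $\E\Theta(\tilde p)\geq q\,\Theta(p)$.
Lemma~\ref{lem.basic}(b) gives
\[
\SDP(\tilde\mu,k)\leq(1+\eta)\SDP(Y,k)+(1+\tfrac1\eta)d\sigma^2.
\]
Applying Theorem~\ref{thm.shannon} to $\tilde\mu$ and taking expectations,
\[
(1+\eta)\,\E\SDP(Y,k)\geq\Big(\Big(\frac e\pi-\eta\Big)q-2e\eta\Big)d\,\Theta(p)-e^{-\Omega(d)}.
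\]
The additive errors here and in Lemma~\ref{lem.coding} are $o(\Theta(p))$, uniformly over $\mathcal{G}(d,k)$.
The result follows by taking $\eta$ small in terms of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.gmm}(c)]
By part (b), it suffices to prove the upper bound.
Take all means to be zero, so that $\mu=\mathsf{N}(0,I_d)$, and let $p$ be its density.
Proposition~\ref{prop.quant}(a) gives $\IP(\mu,k)\geq dk^{-2/d}$.
Take $f$ from Theorem~\ref{thm.fourier}(b), and put
\[
B:=\{x:\|x\|^2\leq(1+\eta)d\},
\qquad
t^2:=2\pi e(1+2\eta)k^{-2/d},
\]
\[
K(x,y):=\frac{1_B(x)1_B(y)f_t(x-y)}{\sqrt{p(x)p(y)}}.
\]
Since $f\in\mathcal{F}_d$, this is a kernel.
Our hypotheses give $dt^2\to0$ and $t=e^{-o(d)}$.

Let $u$ have density $f_t$.
For $x\in B$, the row integral of $K$ is at most
\[
\E\exp\Big(-\frac{\langle x,u\rangle}{2}-\frac{\|u\|^2}{4}\Big)
\leq\E\exp\Big(\frac{\|x\|^2\|u\|^2}{8d}-\frac{\|u\|^2}{4}\Big)\leq1,
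\]
because $\E e^{\langle a,\theta\rangle}\leq e^{\|a\|^2/(2d)}$ for $\theta$ uniform on the unit sphere.
Write the row integrals as $1-h$.
The identity $\int\sqrt{p(x)p(x+u)}\,dx=e^{-\|u\|^2/8}$ and Cauchy--Schwarz give
\[
\int h\,d\mu\leq\tfrac18\E\|u\|^2+2\sqrt{1-\mu(B)}=o(1).
\]
The same identity bounds the cost of $K$ by $\frac12\E\|u\|^2=(1+o(1))\frac{dt^2}{2\pi^2}$.

Let $S$ consist of the points of $t\mathbb{Z}^d$ whose Voronoi cubes meet $B$.
A ball of squared radius $ad$ has volume at most $(2\pi ea)^{d/2}$.
Hence both $\tr K=t^{-d}|B|$ and $|S|$ are at most $ke^{-\Omega(d)}$, and their sum is at most $k_0:=\lfloor k/d\rfloor$.
We have $\dist(x,S)^2\leq dt^2$ on $B$, while the complement of $B$ contributes at most $\int_{B^c}\|x\|^2d\mu=o(t^2)$.
Thus $\IP(\mu,k_0)=O(dt^2)$, and Lemma~\ref{lem.basic}(c) gives $\SDP(\mu,k_0)\leq(1+o(1))\frac{dt^2}{2\pi^2}$.
By Theorem~\ref{thm.sketch}(b), uniformly in the sketch size,
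\[
\E\SDP(Y,k)\leq(1+o(1))\frac{dt^2}{2\pi^2}\leq(1+2\eta+o(1))\,\frac e\pi\IP(\mu,k).
\]
Since $\eta$ is arbitrary, the result follows.
\end{proof}

\section{Proof of Theorem~\ref{thm.density}(a)}
\label{sec.proof density}

In this section, $d$ is fixed, $p$ is the density of $\mu$, and $I:=\int p^{d/(d+2)}$.
To handle sketches, we allow the density to vary with $k$.

\begin{lemma}
\label{lem.zador}
Suppose $\mu_k$ has density $p_k$, and $p_k\to p$ in $L^1$ along a sequence $k\to\infty$.
\begin{itemize}
\item[(a)]
$\liminf k^{2/d}\SDP(\mu_k,k)\geq c_dI^{1+2/d}$.
\item[(b)]
If the $\mu_k$ are supported in a common cube, then $\limsup k^{2/d}\SDP(\mu_k,k)\leq c_dI^{1+2/d}$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\epsilon>0$, choose finitely many disjoint sets $A_j$ of positive volume and numbers $a_j>0$ such that $a_j<p<(1+\epsilon)a_j$ on $A_j$, and such that $\bigcup_jA_j$ carries at least a $1-\epsilon$ fraction of both $\int p$ and $I$.
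Put $A_{j,k}:=A_j\cap\{a_j<p_k<(1+\epsilon)a_j\}$.
Then $|A_j\setminus A_{j,k}|\to0$.

For (a), it suffices to consider stochastic kernels $K$ for $\mu_k$ with trace at most $k$ and cost tending to zero.
Their pairs satisfy $\E|\varphi(x)-\varphi(x')|\to0$ for every bounded Lipschitz $\varphi$.
Approximating $1_{A_j}$ by such functions in $L^1(\mu)$ shows that $\P\{x,x'\in A_{j,k}\}\to\mu(A_j)$.
Put $k_j:=\int_{A_{j,k}}K(y,y)\,d\mu_k(y)$, so that $\sum_jk_j\leq k$.
By Lemma~\ref{lem.average}, \eqref{eq.scaling} and H\"older's inequality, the cost is at least
\[
c_d\sum_j\frac{(\mu(A_j)-o(1))^{1+2/d}}{((1+\epsilon)a_jk_j)^{2/d}}
\geq\frac{c_d}{((1+\epsilon)k)^{2/d}}\bigg(\sum_j\frac{\mu(A_j)-o(1)}{a_j^{2/(d+2)}}\bigg)^{1+2/d}.
\]
The last sum is at least $(1-\epsilon)I-o(1)$.
Now let $\epsilon\to0$.

For (b), fix $\delta\in(0,1)$ and $f\in\mathcal{F}_d$ with $f(0)=\int f=1$ and $\frac12\int\|x\|^2f\leq c_d+\delta$.
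Put
\[
t_j^{-d}:=\frac{(1-\delta)k\,a_j^{d/(d+2)}}{I},
\qquad
K(x,y):=\sum_j\frac{a_j1_{A_{j,k}}(x)1_{A_{j,k}}(y)f_{t_j}(x-y)}{p_k(x)p_k(y)}.
\]
This kernel has row integrals $1-h\leq1$ and trace at most $\sum_j|A_j|t_j^{-d}\leq(1-\delta)k$.
Its cost is at most
\[
(c_d+\delta)\sum_ja_j|A_j|t_j^2\leq(c_d+\delta)((1-\delta)k)^{-2/d}I^{1+2/d}.
\]
Since $f_{t_j}$ is an approximate identity, $\int h\,d\mu_k\to1-\sum_ja_j|A_j|\leq2\epsilon$.
Some grid of at most $\delta k$ points comes within squared distance $C(\delta k)^{-2/d}$ of every point of the cube, where $C$ depends only on the cube.
Apply Lemma~\ref{lem.basic}(c) with this grid, let $\epsilon\to0$, and then let $\delta\to0$.
\end{proof}

\begin{proposition}[Devroye~\cite{Devroye:83}]
\label{prop.kde}
Let $\tilde p$ be the convolution of the empirical measure of $s$ independent draws from a density $p$ with the uniform density on the ball of radius $\eta$.
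If $\eta\to0$ and $s\eta^d\to\infty$, then $\|\tilde p-p\|_1\to0$ in probability.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm.density}(a)]
By Proposition~\ref{prop.quant}(b), we must show that $k^{2/d}\SDP(\mu,k)$ and $k^{2/d}\SDP(Y,k)$ converge to $c_dI^{1+2/d}$.
Choose $\eta$ with $s\eta^d\to\infty$ and $k\eta^d\to0$.
By Lemma~\ref{lem.basic}(b), replacing $Y$ with the density $\tilde p$ of Proposition~\ref{prop.kde} changes $\SDP(Y,k)^{1/2}$ by at most $\eta=o(k^{-1/d})$.
Apply Lemma~\ref{lem.zador} to $p_k=p$, and to $p_k=\tilde p$ along almost surely convergent subsequences.
This proves both lower bounds, and it proves both upper bounds when $\mu$ has bounded support.

In general, fix $\delta\in(0,1)$ and a large cube $B$, and let $\mu_B$ denote $\mu$ conditioned on $B$.
Proposition~\ref{prop.quant}(b) supplies sets $S$ of at most $\delta k$ points with
\[
\int_{B^c}\dist(x,S)^2\,d\mu\leq\big(Q_d\|1_{B^c}p\|_{d/(d+2)}+o(1)\big)(\delta k)^{-2/d}.
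\]
Divide a stochastic kernel for $\mu_B$ by $\mu(B)$ and extend it by zero.
Then Lemma~\ref{lem.basic}(c) gives
\[
\SDP(\mu,k)\leq\SDP(\mu_B,(1-\delta)k)+\int_{B^c}\dist(x,S)^2\,d\mu.
\]
The same inequality holds with $Y$ in place of $\mu$.
In that case, the points of $Y$ in $B$ form a sketch of $\mu_B$ of size $(\mu(B)+o(1))s$, and the last term has the same expectation as before, so Markov's inequality controls it.
Apply the bounded case to the first term, let $B$ increase to $\R^d$, and then let $\delta\to0$.
\end{proof}

\end{document}
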